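# Short Proofs of the Wall and Equilibration Theorems for Imitation in Heterogeneous Well-Mixed Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Individuals who copy the highest earner may keep changing their decisions forever. Fu and Ramazi studied this behavior in finite well-mixed populations with two strategies, individual payoff matrices, and random asynchronous updates. They found that every perpetual fluctuation is enclosed by two *walls*, which confine the number of cooperators, and that populations of coordination and prisoner's dilemma players almost surely equilibrate. We give a short, self-contained proof of each theorem. The first follows from one exchange lemma. The second follows from sorting the agents, uses no walls, and needs only that no agent has a strict anticoordination matrix. We also show by a five-agent example that the counting criterion used in the original argument is not necessary for a wall, and we correct both it and the resulting test for fluctuation intervals that contain no equilibrium.

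## I. Introduction

Copying the most successful member of a group requires no knowledge of one's own payoffs. Its collective outcome is nevertheless hard to predict, because each switch changes everyone's earnings and may change who is copied next. A basic question is whether such a population settles and, if not, what confines its fluctuations.

On networks, imitators are known to equilibrate when each earns more if her opponents match her strategy [2], [3]. The dynamics are then monotone: additional adopters of a strategy never turn anyone away from it. Mixtures of imitators and best-responders are studied in [4], [5], and the large-population limit in [6]. For finite well-mixed populations with arbitrary payoff matrices, the closest work is that of Fu and Ramazi [1], whose two central results are the following.

- *The wall theorem* [1, Theorem 2]: the range of the number of cooperators in a perpetual fluctuation has a wall at each end.
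- *The equilibration theorem* [1, Theorem 6]: if every agent plays a coordination game or a prisoner's dilemma, the population almost surely reaches an equilibrium.

The populations in the second theorem need not be monotone. The argument in [1] first derives a counting criterion for walls from an explicit activation sequence. It adapts that construction to get the wall theorem, and then gets the equilibration theorem by a double count across the two walls. All our references to [1] are to its arXiv text.

We prove both theorems without a counting criterion and without using any result of [1]. The contribution has three parts. *i)* We deduce the wall theorem from the fact that states with equally many cooperators in which defection wins are connected by swaps (Theorem 1). *ii)* Independently, we prove the equilibration theorem by locating an anticoordinating agent in any population that can fluctuate forever (Theorem 3). This takes only Lemmas 1, 3, and 4. *iii)* We characterize the fluctuation intervals that contain no equilibrium (Theorem 2 and Proposition 1). This corrects [1, Lemma 5 and Theorem 3], which are false as printed.

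Some ingredients have precedents. Alternating activations at a wall, and activating the agent who would earn most by defecting, both occur in the proofs of [1]. Ordering agents by thresholds is customary for best-responders [5], [7]. Reducing almost sure convergence to the existence of one suitable activation sequence is standard [3], [8].

## II. Decision-Making Under Imitation

Each agent $i\in N=\{1,\dots,n\}$ either cooperates ($C$) or defects ($D$) and has a real payoff matrix
$$\pi^i=\begin{pmatrix}R_i&S_i\\T_i&P_i\end{pmatrix}.$$
When $k$ agents cooperate, her utility is, according to her strategy,
$$u_i^C(k)=R_ik+S_i(n-k)\quad\text{or}\quad u_i^D(k)=T_ik+P_i(n-k).\tag{1}$$
At each time one agent is active, and she switches exactly when no highest earner plays her strategy. As in [1], we assume that almost surely every finite list of agents occurs as a consecutive block of the activation sequence.

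The *state* is the set $X\subseteq N$ of cooperators, and its *level* is $|X|$. We write $X+i$ and $X-i$ for adding and removing an agent. A state other than $\emptyset$ and $N$ is

- *rising* if some cooperator earns strictly more than every defector;
- *falling* if some defector earns strictly more than every cooperator.

The possible moves from a rising state are to $X+i$, for every $i\notin X$. Those from a falling state are to $X-i$, for every $i\in X$. All other states, including $\emptyset$ and $N$, admit no move and are *equilibria*.

Interchanging the names $C$ and $D$ complements the states, reverses the levels, and interchanges rising and falling. We refer to this as *symmetry*.

## III. Example

Consider five agents with payoff matrices
$$\pi^1=\tfrac15\begin{pmatrix}-7&3\\4&-1\end{pmatrix},\quad \pi^2=\tfrac15\begin{pmatrix}-7&3\\0&0\end{pmatrix},\quad \pi^3=\pi^4=\pi^5=\tfrac15\begin{pmatrix}-3&7\\0&0\end{pmatrix}.$$
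Their utilities are as follows.

| | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|
| $u_1^C=u_2^C=3-2k$ | 1 | −1 | −3 | −5 |
| $u_3^C=u_4^C=u_5^C=7-2k$ | 5 | 3 | 1 | −1 |
| $u_1^D=k-1$ | 0 | 1 | 2 | 3 |
| $u_2^D=\dots=u_5^D=0$ | 0 | 0 | 0 | 0 |

The falling states are $\{1,2\}$, the level-3 states that omit agent 1, and all level-4 states. Every other state of level 1 to 4 is rising. So the only equilibria are $\emptyset$ and $N$, and the population can follow the cycle
$$\{3,4\}\to\{1,3,4\}\to\{1,3,4,5\}\to\{3,4,5\}\to\{3,4\}.\tag{2}$$
Section V determines the range of this fluctuation.

## IV. Fluctuation Sets

A nonempty set of states is *invariant* if no move leaves it. The states reachable from a given state form an invariant set, and every invariant set contains a minimal one. A minimal invariant set that is not a single equilibrium is a *fluctuation set*. The following fact is standard. Its proof, like all others, is in the Appendix.

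**Lemma 1.** *From every initial state, the trajectory almost surely enters an equilibrium or a fluctuation set.*

In [1], the state records only how many agents with each payoff matrix cooperate. The moves from such a count vector are exactly the images of the moves from any set $X$ representing it. Hence the minimal invariant sets of [1] are exactly the images of ours, with the same levels, and our results apply to both descriptions.

Let $\mathcal O$ be a fluctuation set with lowest level $a$ and highest level $b$. Then $[a,b]$ is its *fluctuation interval*. Minimality gives two facts.

- **(F1)** $\mathcal O$ contains no equilibrium, so each of its states is rising or falling. In particular, $1\le a<b\le n-1$, and its states of level $a$ are rising.
- **(F2)** Every state of $\mathcal O$ is reachable from every other. In particular, a path from level $b$ to level $a$ shows that $\mathcal O$ has a falling state at each level $a+1,\dots,b$.

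We say that $[k,k+1]$ *contains a fluctuation point* if there are a rising state $X$ of level $k$ and an agent $i\notin X$ such that $X+i$ is falling. To match this with [1], let $p$ and $q$ be highest earners at $X$ and $X+i$, respectively. At both states $p$ cooperates and $q$ defects, so $u_p^C-u_q^D$ is positive at $k$ and negative at $k+1$. The crossing of these two lines is a fluctuation point in the sense of [1].

An interval $[k,k+1]$ that contains a fluctuation point is

- a *left wall* if no sequence of moves leads from a level $\ge k+1$ to a level $<k$;
- a *right wall* if no sequence of moves leads from a level $\le k$ to a level $>k+1$.

The difficulty in the wall theorem is that a wall must also stop trajectories that start outside $\mathcal O$. The next lemma resolves it. A *swap* replaces a state $Y$ by $Y-i+j$, where $i\in Y$ and $j\notin Y$.

**Lemma 2.** *Any two falling states of the same level are joined by a sequence of swaps that passes only through falling states.*

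At the bottom of a fluctuation set, the dynamics can carry out any such swap by moving down and back up. This gives the wall theorem.

**Theorem 1.** *A fluctuation set with interval $[a,b]$ contains every falling state of level $a+1$ and every rising state of level $b-1$. Consequently, $[a,a+1]$ is a left wall, $[b-1,b]$ is a right wall, and no other fluctuation set has the interval $[a,b]$.*

The rest of this section concerns the converse. Call $[a,b]$, where $1\le a<b\le n-1$, *walled* if $[a,a+1]$ is a left wall and $[b-1,b]$ is a right wall. The sufficiency part of the next theorem is [1, Proposition 4].

**Theorem 2.** *Suppose that no equilibrium has its level in $[a,b]$. Then $[a,b]$ is a fluctuation interval if and only if it is walled and none of its proper subintervals is walled.*

To test for walls using the payoffs, define
$$B_j(k)=\{i\ne j: u_i^C(k)<u_j^D(k)\}.$$

**Proposition 1.** *An interval $[a,a+1]$ that contains a fluctuation point is a left wall if and only if*
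$$|B_r(a)\cap B_s(a+1)|<a\quad\text{for all } r,s\in N\text{ with }|B_s(a+1)|\ge a+1.\tag{3}$$

The test for right walls follows by symmetry.

## V. Revisiting the Example

Each of $[1,2]$, $[2,3]$, and $[3,4]$ contains a fluctuation point, as shown by the pairs
$$\{1\}\subset\{1,2\},\qquad\{3,4\}\subset\{3,4,5\},\qquad\{1,3,4\}\subset\{1,3,4,5\}.$$
The interval $[2,3]$ is a left wall, since the only falling state of level 2 is contained in no falling state of level 3. The interval $[3,4]$ is a right wall, since all level-4 states are falling. By (2), $[2,3]$ is not a right wall and $[3,4]$ is not a left wall. Theorem 2 therefore shows that $[2,4]$ is a fluctuation interval and $[1,4]$ is not.

We compare this with the criterion in [1, Lemma 5], which has $|\mathcal R\setminus\mathcal S|<a$ in place of (3), where
$$\mathcal R=\{i:u_i^C(a)<\max_j u_j^D(a)\},\qquad \mathcal S=\{i:u_i^C(a+1)>\max_j u_j^D(a+1)\}.$$
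That condition is sufficient, because every intersection in (3) lies in $\mathcal R\setminus\mathcal S$. It is not necessary. Here $|\mathcal R\setminus\mathcal S|=0,2,5$ for $a=1,2,3$, so it holds only at $a=1$ and misses the wall $[2,3]$.

For a right wall $[b-1,b]$, the criterion in [1] asks that the symmetric count be less than $n-b$. This count is $5,4,0$ for $b=2,3,4$, so the criterion holds only at $b=4$.

Thus $[1,4]$ has fluctuation points at both ends, passes both tests, has no proper subinterval that does so, and contains no equilibrium. These are the hypotheses of [1, Theorem 3], whose conclusion that $[1,4]$ is a fluctuation interval is false. By Theorem 2 and Proposition 1, that theorem becomes correct when its two tests are replaced by (3) and its symmetric version.

## VI. Convergence Analysis for $2\times2$ Games

Following [1], the matrix $\pi^i$ is a

- *coordination* matrix if $R_i>T_i$ and $P_i>S_i$;
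- *prisoner's dilemma* matrix if $T_i>R_i$ and $P_i>S_i$;
- *anticoordination* matrix if $T_i>R_i$ and $S_i>P_i$.

The proof of the equilibration theorem in [1] invokes the necessity of the counting criterion, which we have just seen to fail in general. The proof here needs only Lemma 1, fact (F1), and two further lemmas. The first says that the dynamics can sort the agents in any order we choose. Write $N_j=\{1,\dots,j\}$.

**Lemma 3.** *However the agents are numbered, each fluctuation set contains two states $N_{j-1}$ and $N_j$ such that $N_{j-1}$ is rising and $N_j$ is falling.*

Say that agent $i$ *prefers $C$ at level $k$* if $u_i^C(k)>u_i^D(k)$, and *prefers $D$* there if $u_i^C(k)<u_i^D(k)$. Imitators never consult these preferences, but the second lemma shows that a fluctuation depends on them.

**Lemma 4.** *In a fluctuation set, every falling state $Y$ has a cooperator who prefers $C$ at some level below $|Y|$, and every rising state $X$ has a defector who prefers $D$ at some level above $|X|$.*

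We number the agents by the first level at which they prefer $C$ and apply Lemma 4 to the two states of Lemma 3. This produces a single agent with both preferences.

**Theorem 3.** *If a fluctuation set exists, then some agent prefers $C$ at one level and $D$ at a higher level, and her payoff matrix is an anticoordination matrix. Hence a population with no anticoordination matrix almost surely reaches an equilibrium from every initial state. In particular, so does every mixture of coordination and prisoner's dilemma players.*

## VII. Concluding Remarks

Both central theorems of [1] come from one feature of well-mixed imitation: the utilities determine the direction of a move, but any agent playing the losing strategy may make it. Using this freedom to swap agents gives the walls, and using it to sort them gives equilibration.

The proofs in the Appendix use the linear form (1) only to turn a reversal of preference into an anticoordination matrix. So for utilities that are arbitrary functions of the number of cooperators, the population still almost surely equilibrates, provided that no agent prefers $C$ at one level and $D$ at a higher one. Structured populations and games with more strategies are not covered.

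## Appendix

**Proof of Lemma 1.** Let $\mathcal M$ be the union of the minimal invariant sets. It is invariant and reachable from every state. We build one activation list that drives every state into $\mathcal M$. Go through the states in turn. For each, apply the list built so far and append activations that lead from the resulting state into $\mathcal M$. By invariance, the list still works for the earlier states. The final list almost surely occurs in the activation sequence. ∎

**Proof of Lemma 2.** Let $Y$ and $Z$ be falling states of level $k$. Choose $j$ maximizing $u_j^D(k)$ among the agents who defect in at least one of them, say $j\notin Z$. Since both states are falling,
$$u_j^D(k)>u_i^C(k)\quad\text{for all } i\in Y\cup Z.$$
So every $k$-element subset of $Y\cup Z$ that omits $j$ is falling. Starting from $Y$, replace the members of $Y\setminus Z$ by those of $Z\setminus Y$ one at a time, beginning with $j$ if $j\in Y$. Every state after $Y$ is such a subset, and the last is $Z$. ∎

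**Proof of Theorem 1.** Let $\mathcal O$ be the fluctuation set. By symmetry, it suffices to treat its left end. Let $Y\in\mathcal O$ be any falling state of level $a+1$; one exists by (F2). For each $i\in Y$, the state $Y-i$ lies in $\mathcal O$ and is rising by (F1). Hence $[a,a+1]$ contains a fluctuation point, and every swap $Y-i+j$ lies in $\mathcal O$. By Lemma 2, $\mathcal O$ contains all falling states of level $a+1$.

Any trajectory that descends from level $a+1$ does so from one of these states. It is then in $\mathcal O$ and never goes below $a$. So $[a,a+1]$ is a left wall. Finally, two fluctuation sets with interval $[a,b]$ both contain $Y$, so they coincide by (F2). ∎

**Proof of Theorem 2.** We first show that every walled interval $[c,d]\subseteq[a,b]$ contains a fluctuation interval. Since $[c,c+1]$ contains a fluctuation point, there is a rising state $X$ of level $c$. The first move from $X$ leads to level $c+1$, so the left wall keeps all later levels at least $c$. Since $c\le d-1$, the right wall keeps them at most $d$. The states reachable from $X$ thus form an invariant set with levels in $[c,d]$. It has no equilibrium, so it contains a fluctuation set.

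(Sufficiency) By the above, $[a,b]$ contains a fluctuation interval. That interval is walled by Theorem 1, so it equals $[a,b]$.

(Necessity) Let $\mathcal O$ have interval $[a,b]$, which is walled by Theorem 1. Any walled subinterval contains the interval $[a',b']$ of some fluctuation set $\mathcal O'$. By (F2), $\mathcal O$ has a falling state of level $a'+1$, and this state lies in $\mathcal O'$ by Theorem 1. Hence $\mathcal O'=\mathcal O$, and the subinterval is all of $[a,b]$. ∎

**Proof of Proposition 1.** A path from a level $\ge a+1$ makes two consecutive downward moves just before it first reaches level $a-1$. So the interval fails to be a left wall exactly when there are falling states $X\subset Y$ of levels $a$ and $a+1$.

A state of level $k\in\{1,\dots,n-1\}$ is falling exactly when it is contained in some $B_j(k)$. Hence such a pair exists exactly when, for some $r$ and $s$, an $a$-element subset of $B_r(a)\cap B_s(a+1)$ extends to an $(a+1)$-element subset of $B_s(a+1)$. This is the negation of (3). ∎

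**Proof of Lemma 3.** For a state $X$ of the fluctuation set $\mathcal O$, let $p$ be its first defector and $q$ its last cooperator. Choose $X\in\mathcal O$ minimizing $q-p$. By (F1), either $X+p$ or $X-q$ lies in $\mathcal O$. If $p<q$, that state has a smaller value of $q-p$. Hence $q<p$, that is, $X=N_q$.

So $\mathcal O$ contains states of the form $N_j$. The largest is falling, since otherwise the next one would also lie in $\mathcal O$. Let $N_j$ be the smallest falling one. Then $N_{j-1}=N_j-j$ lies in $\mathcal O$ and is not falling, so it is rising by (F1). ∎

**Proof of Lemma 4.** By symmetry, it suffices to treat falling states. Let $Y$ be a counterexample of least level in the fluctuation set $\mathcal O$, and put $k=|Y|-1$. Choose $r\in Y$ maximizing $u_r^D(k)$. No member of $Y$ prefers $C$ at level $k$, so
$$u_i^C(k)\le u_i^D(k)\le u_r^D(k)\quad\text{for all } i\in Y-r.$$
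Thus at $Y-r$ no cooperator earns more than the defector $r$, and $Y-r$ is not rising. It lies in $\mathcal O$, so it is falling by (F1). It is therefore a counterexample of lower level, a contradiction. ∎

**Proof of Theorem 3.** Let $\theta_i$ be the lowest level at which agent $i$ prefers $C$, with $\theta_i=\infty$ if there is none. Number the agents so that $\theta_1\ge\dots\ge\theta_n$. Given a fluctuation set, take $j$ from Lemma 3.

Lemma 4, applied to $N_j$, gives an agent $h\le j$ with $\theta_h<j$. Applied to $N_{j-1}$, it gives an agent $i\ge j$ who prefers $D$ at some level $l\ge j$. Then
$$\theta_i\le\theta_h<j\le l.$$
So agent $i$ prefers $C$ at level $\theta_i$ and $D$ at the higher level $l$.

By (1), the function $u_i^C-u_i^D$ is affine. It is therefore positive at $0$ and negative at $n$, which means $S_i>P_i$ and $T_i>R_i$. If no agent has such a matrix, there is no fluctuation set, and Lemma 1 gives almost sure equilibration. ∎
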